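# ASYMPTOTIC SUPREMA OF AVERAGED RANDOM FUNCTIONS WITHOUT GLOBAL DOMINANCE

Claude

*Autonomous unpublished manuscript*

Let $S_n(y,\theta)$ be the average of $y(X_i,\theta)$ over an i.i.d. sample of size $n$, and let $G$ be a set of parameters. Zaman (1991) expressed the limit of $\sup_G S_n$ through truncated expectations, assuming that $\sup_\theta y^+$ is integrable. We remove this assumption. Under a measurability condition alone, either $\limsup_n\sup_G S_n=+\infty$ almost surely, or $\sup_G S_n$ converges almost surely to a constant in $[-\infty,\infty)$. The second case occurs exactly when $y$ is *sequentially dominated*, meaning that $\sup_G\sum_{i\le\tau}y(X_i,\theta)$ has integrable positive part for some stopping time $\tau\ge1$ of finite mean. If also the bounded truncations of $y$ obey the uniform law of large numbers, as they do for all discrete observations, the limit is

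$$\lim_{k\to\infty}\lim_{m\to\infty}\sup_{\theta\in G}\mathbf E\max\{\min(y(X_1,\theta),k),-m\}.$$

We also characterize sequential dominance by one moment condition and one bound in probability, and obtain consistency criteria for $M$-estimators which do not require local dominance.

*Key words and phrases.* $M$-estimators, strong consistency, dominance, stopping times, truncation, strong law with undefined mean.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with common law $\mathbf P$ on a measurable space $\mathscr X$. Let $y:\mathscr X\times\Theta\to[-\infty,\infty)$ be measurable in its first argument, and fix a nonempty set $G\subseteq\Theta$. Write

$$S_n(y,\theta)=\frac1n\sum_{i=1}^n y(X_i,\theta),\qquad M_n=\sup_{\theta\in G}\sum_{i=1}^n y(X_i,\theta).$$

We study the almost sure behavior of $M_n/n=\sup_G S_n$, under the measurability condition of Section 2. No integrability is assumed, so even $\mathbf Ey(X_1,\theta)$ may be undefined. The positive and negative parts of $y$ are denoted by $y^+$ and $y^-$.

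Two formulas for the limit are classical. If $\mathbf EM_r^+<\infty$ for some fixed $r$, a condition going back to Kiefer and Wolfowitz (1956), the results of Perlman (1972) give

$$\lim_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)=\inf_{n\ge r}\frac{\mathbf EM_n}{n}.\tag{1}$$

The case $r=1$ is called global dominance. Under global dominance, and for discrete or approximately discrete observations, Zaman (1991) gave the more explicit formula

$$\lim_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)=\lim_{m\to\infty}\sup_{\theta\in G}\mathbf E\max(y(X_1,\theta),-m).\tag{2}$$

Some form of dominance runs through the related literature. Huber (1967) imposes it on $y/b$ for a suitable function $b(\theta)$, and Perlman's semidominance combines this device with blocks of fixed length. One-sided integrability is assumed in the epi-convergence theorems of Hess (1996) and Royset and Wets (2020), and in the bracketing approach of Dudley (1998). Wang (1985) and Chafaï and Concordet (2007) impose local dominance on a modified contrast. Vapnik and Chervonenkis (1991) characterize one-sided uniform convergence for bounded classes. For the two-sided uniform strong law over an $L^1$-bounded class, an integrable envelope is necessary [see Talagrand (1987)].

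For the convergence of $\sup_G S_n$ it is not necessary, and we determine what takes its place. Call a stopping time $\tau\ge1$ of the sequence $(X_i)$ *admissible* if

$$\mathbf E\tau<\infty\quad\text{and}\quad\mathbf EM_\tau^+<\infty.$$

Say that $y$ is *sequentially dominated* on $G$ if an admissible stopping time exists.

Our main result, Theorem 3, is a dichotomy. Without sequential dominance, $\limsup_n\sup_G S_n=+\infty$ almost surely. With it, $\sup_G S_n$ converges almost surely to $\inf_\tau\mathbf EM_\tau/\mathbf E\tau$, and this limit is determined by the bounded truncations of $y$. In particular, if $y$ is sequentially dominated and (2) holds for each bounded truncation, then

$$\lim_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)=\lim_{k\to\infty}\lim_{m\to\infty}\sup_{\theta\in G}\mathbf E\max\{\min(y(X_1,\theta),k),-m\}.\tag{3}$$

Under global dominance, (3) reduces to (2). In general the upper truncation is needed and the order of the two limits matters.

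When $G$ is a single point, the dichotomy is Kesten's (1970) theorem that i.i.d. averages without a finite mean either tend to $-\infty$ or have upper limit $+\infty$. Erickson (1973) gave an integral test to separate the two cases. Theorem 4 is a counterpart of that test for an arbitrary family of functions. Neither of these earlier results is used in our proofs.

The main step is Theorem 2. It shows that under sequential dominance, Huber's condition always holds at the sample points, with the random function $c-S_n(y,\theta)$ in place of $b(\theta)$. An example in Section 6 shows that a suitable nonrandom $b$ need not exist.

## 2. Sequential dominance

We take the $X_i$ to be the coordinates of a completed product space. Throughout, for every parameter set $G$ considered, we assume that the sets

$$\{(x_1,\dots,x_n):\ \text{for some }\theta\in G,\ y(x_i,\theta)>t_i\text{ for all }i\le n\},\qquad n\ge1,\ t_i\in\mathbf R,$$

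are measurable for the completion of $\mathbf P^n$. This is automatic when $G$ is countable or the observations are discrete. By the projection theorem, it also holds when $G$ is a Borel subset of a Polish space and $y$ is jointly measurable. Countable unions of such sets show that $\sup_G\sum_i\varphi_i(y(x_i,\theta))$ is measurable whenever the $\varphi_i$ are continuous and nondecreasing. All the events below that involve every $\theta\in G$ at once are controlled by such suprema.

Define

$$M_{s,t}=\sup_{\theta\in G}\sum_{s<i\le t}y(X_i,\theta),\qquad\lambda(y)=\limsup_{n\to\infty}\frac{M_n}{n},\qquad\tau_c=\inf\{n\ge1:M_n\le cn\}.$$

By the Hewitt–Savage law, $\lambda(y)$ is almost surely a constant in $[-\infty,\infty]$.

For a single function, the next result belongs to the fluctuation theory of random walks [Spitzer (1956)]. We borrow the cyclic shift argument from that theory. The use of reversed martingales in the present problem goes back to Perlman (1972).

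**THEOREM 1.** *Let $c$ be real. Then $\mathbf E\tau_c<\infty$ if and only if, with probability 1, $M_n\le cn$ for all large $n$.*

**PROOF.** Replacing $y$ by $y-c$, we may take $c=0$.

Suppose first that $M_n\le0$ eventually, almost surely. Then $\tau_0$ is finite, and

$$R_0=0,\qquad R_{j+1}=\inf\{t>R_j:M_{R_j,t}\le0\}\tag{4}$$

defines a renewal process whose increments are distributed as $\tau_0$. Choose an integer $r\ge1$ such that

$$\mathbf P(M_n\le0\text{ for all }n\ge r)\ge3/4.\tag{5}$$

Fix $t\ge r$. Reversing the first $t$ observations shows that, with probability at least $3/4$, we have $M_{t-n,t}\le0$ for all $r\le n\le t$. On this event the last epoch $R_j\le t$ lies in $(t-r,t]$, since otherwise $R_{j+1}\le t$. The expected number of epochs in $(0,n]$ is therefore at least $(3/4)\lfloor n/r\rfloor$. The elementary renewal theorem gives $\mathbf E\tau_0\le4r/3$.

Conversely, suppose $\mathbf E\tau_0<\infty$. If $n$ real numbers have a positive sum, some cyclic shift of them has all its partial sums positive: start just after the last minimum of the partial sums, the empty sum included. So on $\{M_n>0\}$, one of the $n$ cyclic shifts of the sample has $\tau_0>n$. Hence

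$$\mathbf P(M_n>0)\le n\mathbf P(\tau_0>n).$$

We can therefore choose $L\ge1$ so that $Z=\sum_{l\ge L}l^{-1}I\{M_l>0\}$ has mean less than $1/2$.

Let $\mathscr E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ observations. If $M_n>0$ and $1\le l<n$, then $M_l>0$ or $M_{l,n}>0$. By symmetry,

$$\mathbf P(M_l>0\mid\mathscr E_n)+\mathbf P(M_{n-l}>0\mid\mathscr E_n)\ge1\quad\text{on }\{M_n>0\}.$$

Summing over $L\le l\le n-L$ yields

$$\mathbf E(Z\mid\mathscr E_n)\ge\frac{n-2L+1}{2n}\quad\text{on }\{M_n>0\}.$$

By the reversed martingale theorem and the Hewitt–Savage law, the left side tends almost surely to $\mathbf EZ<1/2$. The right side tends to $1/2$. Thus $M_n>0$ only finitely often. □

**COROLLARY 1.** *With the infimum taken over admissible stopping times, and $\inf\emptyset=+\infty$,*

$$\lambda(y)=\inf_\tau\frac{\mathbf EM_\tau}{\mathbf E\tau}.$$

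*In particular, $\lambda(y)<\infty$ if and only if $y$ is sequentially dominated on $G$.*

**PROOF.** If $c>\lambda(y)$, then $\mathbf E\tau_c<\infty$ by Theorem 1, and $M_{\tau_c}\le c\tau_c$. So $\tau_c$ is admissible and the infimum is at most $c$.

Now let $\tau$ be admissible and let $c>\mathbf EM_\tau/\mathbf E\tau$. Applying $\tau$ repeatedly cuts the observations into i.i.d. blocks. Let $\tau^{(j)}$ be the length of the $j$th block, and let $M^{(j)}$ be the supremum over $G$ of its sum. The random walk with steps $M^{(j)}-c\tau^{(j)}$ has negative mean, possibly $-\infty$. By the strong law and Theorem 1 for a single function, the first index $J\ge1$ at which this walk is nonpositive has finite mean. Since $\tau_c\le\tau^{(1)}+\dots+\tau^{(J)}$, Wald's identity gives $\mathbf E\tau_c\le\mathbf EJ\,\mathbf E\tau<\infty$. Theorem 1 now gives $\lambda(y)\le c$. □

## 3. Dominance on the sample

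Sequential dominance allows $\sup_G y(x,\theta)$ to be infinite for every $x$. Nevertheless, a parameter can make one term of the sum very large only by making the whole sum very negative.

**THEOREM 2.** *Suppose $y$ is sequentially dominated on $G$, and let $c>\lambda(y)$ be real. There is a nonrandom function $g\ge1$ with $\mathbf Eg(X_1)<\infty$ such that, with probability 1, for all large $n$,*

$$(y(X_i,\theta)-c)^+\le g(X_i)\,\bigl(c-S_n(y,\theta)\bigr)\quad\text{for all }i\le n\text{ and all }\theta\in G.\tag{6}$$

**PROOF.** We will show that the sample contains many disjoint groups of observations, each of which cancels $X_i$ for all $\theta$ at once. The counting is done in the following lemma, which is used again in Section 5.

**LEMMA 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d., let $w(\xi,\theta)\in[0,\infty]$, and let $X_1',X_2',\dots$ be a sample from $\mathbf P$ independent of the $\xi_l$. Suppose $\ell:\mathscr X\to\{1,2,\dots\}$ is integrable and, for almost every $x$,*

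$$\mathbf P\Bigl(y^+(x,\theta)\le\sum_{l\le\ell(x)}w(\xi_l,\theta)\text{ for all }\theta\in G\Bigr)\ge\frac12,\tag{7}$$

*the event being jointly measurable in $x$ and the $\xi_l$. Then for each $A<\infty$, with probability 1, for all large $j$,*

$$y^+(X_i',\theta)\le\frac{8\ell(X_i')}{j}\sum_{l\le j}w(\xi_l,\theta)\quad\text{for all }i\le Aj\text{ and all }\theta\in G.$$

**PROOF.** Fix $x$ and divide the $\xi_l$ into consecutive groups of size $\ell(x)$. Call a group successful if the sum of $w$ over it is at least $y^+(x,\theta)$ for every $\theta\in G$. The groups succeed independently, each with probability at least $1/2$. By Hoeffding's (1963) inequality, the probability that fewer than $q/4$ of the first $q$ groups succeed is at most $e^{-q/8}$.

Let $Q(x)$ be the least positive integer such that, for every $q\ge Q(x)$, at least $q/4$ of the first $q$ groups succeed. Then $\mathbf EQ(x)\le1+\sum_q qe^{-q/8}$, a finite bound free of $x$.

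If $j\ge\ell(x)Q(x)$, then $q=\lfloor j/\ell(x)\rfloor$ is at least $Q(x)$ and at least $j/(2\ell(x))$. Since $w\ge0$, it follows that

$$\sum_{l\le j}w(\xi_l,\theta)\ge\frac{j}{8\ell(x)}\,y^+(x,\theta)\quad\text{for all }\theta\in G.$$

By Fubini's theorem, the variables $V_i=\ell(X_i')Q(X_i')$ are identically distributed and integrable. The first Borel–Cantelli lemma gives $V_i/i\to0$ almost surely. Hence $\max_{i\le Aj}V_i\le j$ for all large $j$, and the lemma follows. □

We return to the theorem. Replacing $y$ by $y-c$, we take $c=0$. By Theorem 1, $\mu=\mathbf E\tau_0$ is finite. With $R_j$ as in (4), let $\xi_j$ be the block $(X_i:R_{j-1}<i\le R_j)$, and put

$$w(\xi_j,\theta)=-\sum_{R_{j-1}<i\le R_j}y(X_i,\theta).$$

The blocks are i.i.d., and $w\ge0$ on $G$ by construction. With $r$ as in (5), define the integrable functions

$$e(x)=\mathbf E(\tau_0\mid X_1=x),\qquad\ell(x)=r+\lceil4e(x)\rceil.$$

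To check (7), condition on $X_1=x$. By Markov's inequality, $\tau_0\le4e(x)$ with probability at least $3/4$. The observations after $\tau_0$ form a fresh sample, so with probability at least $3/4$ we have $M_{\tau_0,\tau_0+n}\le0$ for all $n\ge r$. When both events occur, $M_n\le0$ for all $n\ge\ell(x)$. Renumbering the observations, we obtain, for almost every $x$,

$$\mathbf P\Bigl(y(x,\theta)+\sum_{i\le n}y(X_i,\theta)\le0\text{ for all }\theta\in G\text{ and all }n\ge\ell(x)\Bigr)\ge\frac12.$$

Taking $n=R_{\ell(x)}\ge\ell(x)$ gives (7).

Next we pass from complete blocks to an arbitrary sample size. Call an index $j$ good if $M_{R_j,R_j+n}\le0$ for all $n\ge r$. This event is a fixed function of $(\xi_{j+1},\xi_{j+2},\dots)$ and has probability at least $3/4$. By the ergodic theorem, the good indices have a positive limiting frequency. Also $R_j/j\to\mu$. So, almost surely, for every large $n$ there is a good $j$ with

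$$\frac{n}{4\mu}\le j\le\frac{n}{2\mu}\quad\text{and}\quad R_j\le n-r.$$

For this $j$ we have $M_{R_j,n}\le0$, and therefore $\sum_{l\le j}w(\xi_l,\theta)\le-nS_n(y,\theta)$ on $G$. If $(X_i')$ is an independent sample, Lemma 1 with $A=8\mu$ shows that, almost surely, for all large $n$,

$$y^+(X_i',\theta)\le32\mu\,\ell(X_i')\,\bigl(-S_n(y,\theta)\bigr)\quad\text{for all }i\le2n\text{ and all }\theta\in G.\tag{8}$$

Finally, split $X_1,\dots,X_n$ into its odd and even numbered terms. These halves come from two independent samples, and (8) applies with either one in the role of $(X_i')$. For $n\ge2$, each half has at least $n/3$ terms and at most twice as many as the other. For large $n$, the averages of $y$ over both halves are nonpositive throughout $G$. Each of these averages is then at least $3S_n(y,\theta)$. This proves (6) with $g=96\mu\ell$. □

## 4. Asymptotic suprema without global dominance

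For positive integers $k$ and $m$, put

$$y_{k,m}=\max(\min(y,k),-m),\qquad T_{k,m}(\theta)=\mathbf Ey_{k,m}(X_1,\theta),$$

and let

$$\Lambda(G)=\lim_{k\to\infty}\lim_{m\to\infty}\sup_{\theta\in G}T_{k,m}(\theta).$$

The inner limit is decreasing and the outer one is increasing.

We say that $y$ is *regular* on $G$ if $\lambda(y_{k,m})=\sup_G T_{k,m}$ for all $k$ and $m$. This is the assertion (2) for the bounded functions $y_{k,m}$, and it involves no integrability. It holds whenever

$$\sup_{\theta\in G}|S_n(y_{k,m},\theta)-T_{k,m}(\theta)|\to0\quad\text{almost surely, for all }k,m.\tag{9}$$

For discrete observations every $y$ is regular. Indeed, the supremum in (9) is then at most $\max(k,m)$ times the $l_1$ distance between the empirical and true probabilities, and this distance tends to zero by Scheffé's lemma.

**THEOREM 3.** *Assume only the measurability condition of Section 2.*

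(a) *If $y$ is not sequentially dominated on $G$, then $\limsup_n\sup_G S_n(y,\theta)=+\infty$ with probability 1.*

(b) *If $y$ is sequentially dominated on $G$, then with probability 1,*

$$\lim_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)=\inf_{\tau\text{ admissible}}\frac{\mathbf EM_\tau}{\mathbf E\tau}=\lim_{k\to\infty}\lim_{m\to\infty}\lambda(y_{k,m})\in[-\infty,\infty).$$

(c) *If $y$ is sequentially dominated and regular on $G$, this limit equals $\Lambda(G)$; that is, (3) holds.*

**PROOF.** Part (a) is contained in Corollary 1, and (c) follows from (b). Corollary 1 also shows that the infimum in (b) equals $\lambda=\lambda(y)<\infty$. It remains to prove convergence and the truncation formula.

We use the following case of Kingman's (1973) subadditive ergodic theorem. If $z$ is bounded above, then $\sup_G S_n(z,\theta)$ converges almost surely, and

$$\lambda(z)=\inf_n\mathbf E\sup_{\theta\in G}S_n(z,\theta)\in[-\infty,\infty).\tag{10}$$

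Put $y_k=\min(y,k)$. Since $y_k\le y$,

$$\lim_{k\to\infty}\lambda(y_k)\le\liminf_{n\to\infty}\frac{M_n}{n}\le\lambda.\tag{11}$$

We claim that equality holds throughout (11). This is clear if $\lambda=-\infty$. Otherwise, apply Theorem 2 with $c=\lambda+1$, and put $h=c+2g$. Almost surely, for all large $n$, every $\theta\in G$ with $S_n(y,\theta)\ge\lambda-1$ satisfies $y(X_i,\theta)\le h(X_i)$ for all $i\le n$. Consequently

$$\frac{M_n}{n}\le\max\Bigl\{\lambda-1,\ \sup_{\theta\in G}S_n(y_k,\theta)+\frac1n\sum_{i=1}^n(h(X_i)-k)^+\Bigr\}.$$

Taking upper limits gives $\lambda\le\lambda(y_k)+\mathbf E(h(X_1)-k)^+$. Since $h$ is integrable, the last term vanishes as $k\to\infty$. This proves the claim, and with it the convergence of $M_n/n$.

To introduce the lower truncation, observe that

$$S_n(y_k,\theta)\le S_n(y_{k,m},\theta)\le\max\{S_n(y_k,\theta),\ k-m/n\},$$

because either no term is changed by the lower truncation or some term equals $-m$. For fixed $n$ and $k$, it follows that $\sup_G S_n(y_{k,m},\theta)$ decreases to $\sup_G S_n(y_k,\theta)$ as $m\to\infty$. By monotone convergence and (10),

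$$\lambda(y_k)=\inf_n\inf_m\mathbf E\sup_{\theta\in G}S_n(y_{k,m},\theta)=\inf_m\lambda(y_{k,m}).$$

Letting $k\to\infty$ completes the proof. □

**REMARK.** Under global dominance, $\tau=1$ is admissible, and on $G$ we have

$$0\le\mathbf E\max(y(X_1,\theta),-m)-T_{k,m}(\theta)\le\mathbf E(M_1-k)^+.$$

The bound is free of $m$ and $\theta$, and tends to zero as $k\to\infty$. So (3) becomes (2). Part (a) shows that sequential dominance cannot be weakened if the limit is to be less than $+\infty$.

## 5. A moment test for sequential dominance

Global dominance is a moment condition on the largest value that an observation can produce. Its replacement is a moment condition on the number of further observations needed to offset that value. Let $N(x)$ be the least $n\ge1$ such that

$$\mathbf P\Bigl(y^+(x,\theta)\le\sum_{i=1}^n\bigl(1+y^-(X_i,\theta)\bigr)\text{ for all }\theta\in G\Bigr)\ge\frac12,$$

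with $N(x)=\infty$ if there is none. Clearly $N(x)\le1+\sup_G y^+(x,\theta)$. For a single function with $t=y^+(x)>0$, the inequalities of Markov and Chebyshev show that $N(x)$ is of the order of $t/\mathbf E\min(1+y^-(X_1),t)$. This is essentially the integrand in Erickson's (1973) test.

**THEOREM 4.** *The function $y$ is sequentially dominated on $G$ if and only if both of the following hold:*

(a) $\mathbf EN(X_1)<\infty$.

(b) *For some $\delta>0$ and $c<\infty$, $\ \mathbf P(\sup_G S_n(y+\delta y^+,\theta)>c)\to0$.*

**PROOF.** Suppose $y$ is sequentially dominated. Choose $c>\max(\lambda(y),1)$ and put $e(x)=\mathbf E(\tau_c\mid X_1=x)$, which is integrable by Theorem 1. Given $X_1=x$, we have $\tau_c\le2e(x)$ with probability at least $1/2$. By the definition of $\tau_c$,

$$y^+(x,\theta)\le c\tau_c+\sum_{i=2}^{\tau_c}y^-(X_i,\theta)\quad\text{for all }\theta\in G.$$

Hence $N(x)\le\lceil2c\,e(x)\rceil$, which proves (a).

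Averaging (6) over $i$ shows that, almost surely, for all large $n$ and all $\theta\in G$,

$$S_n(y^+,\theta)\le c+(1+\mathbf Eg(X_1))\bigl(c-S_n(y,\theta)\bigr).$$

With $\delta=1/(1+\mathbf Eg(X_1))$, this gives $\sup_G S_n(y+\delta y^+,\theta)\le(1+\delta)c$. So (b) holds.

Conversely, assume (a) and (b), where we may take $c\ge0$. Put $v_n(\theta)=1+S_n(y^-,\theta)$. Apply Lemma 1 with $w=1+y^-$, $\ell=N$ and $A=2$ to the odd and even numbered observations, in both orders. The average of $w$ over either half is at most $3v_n(\theta)$. So, almost surely, for all large $n$,

$$y^+(X_i,\theta)\le24N(X_i)\,v_n(\theta)\quad\text{for all }i\le n\text{ and all }\theta\in G.\tag{12}$$

Choose $\varepsilon>0$ with $(1+\varepsilon)/(1+\delta)+2\varepsilon\le1$. Next choose $K>0$ with $\mathbf E(24N(X_1)-K)^+<\varepsilon$. Finally choose an integer $r$ with

$$\frac{K^2}{r\varepsilon^2}+\frac1{1+\varepsilon}+\mathbf P\Bigl(\sup_G S_r(y+\delta y^+,\theta)>c\Bigr)<1.\tag{13}$$

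Given the sample, draw $r$ points from $X_1,\dots,X_n$ independently and uniformly. Write $\mathbf P^*$ for the law of this draw and $S^*$ for averages over it. By the strong law for $U$-statistics with a bounded kernel [Hoeffding (1963)], the probability $\mathbf P^*(\sup_G S^*(y+\delta y^+,\theta)>c)$ converges almost surely to the third term of (13). Repeated indices do not affect this limit, since they occur with probability at most $r^2/n$.

Let $n$ be large, and fix $\theta\in G$ with $v=v_n(\theta)<\infty$. None of the lower bounds required of $n$ will depend on $\theta$. By (12) and the choice of $K$, truncating $y^+$ at $Kv$ lowers its sample mean by at most $\varepsilon v$. Chebyshev's inequality for the truncated function, and Markov's inequality for $y^-$, give

$$\mathbf P^*\bigl(S^*(y^+,\theta)<S_n(y^+,\theta)-2\varepsilon v\bigr)\le\frac{K^2}{r\varepsilon^2},\qquad\mathbf P^*\bigl(S^*(y^-,\theta)>(1+\varepsilon)v\bigr)\le\frac1{1+\varepsilon}.$$

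By (13), some draw avoids all three exceptional events. For that draw,

$$(1+\delta)\bigl(S_n(y^+,\theta)-2\varepsilon v\bigr)\le(1+\delta)S^*(y^+,\theta)\le c+S^*(y^-,\theta)\le c+(1+\varepsilon)v.$$

By the choice of $\varepsilon$, this implies $S_n(y^+,\theta)\le c+v$, that is, $S_n(y,\theta)\le c+1$. The same bound is trivial when $v=\infty$. Thus $\lambda(y)\le c+1$, and Corollary 1 applies. □

**EXAMPLE.** Let $X_1$ take the values $j$ and $-j$, for $j\ge1$, with probabilities $p_j$ and $q_j$, where $0<p_j\le q_j/2$. Let $G=\{1,2,\dots\}$, let $a_j\ge2$, and put

$$y(x,j)=a_j\bigl(I\{x=j\}-I\{x=-j\}\bigr)-1.\tag{14}$$

For each fixed $r$, the condition $\mathbf EM_r^+<\infty$ is equivalent to $\sum p_ja_j<\infty$, because

$$\sum_j p_j(1-q_j)^{r-1}(a_j-r)^+\le\mathbf EM_r^+\le r\sum_j p_ja_j.\tag{15}$$

In contrast, sequential dominance is equivalent to

$$\sum_j p_j\min(a_j,1/q_j)<\infty.\tag{16}$$

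To see this, note that $N(-j)=1$. The event defining $N(j)$ occurs if $-j$ is observed or if $n\ge a_j-1$. It fails if $-j$ is not observed and $2n<a_j-1$. So $N(j)$ is of the order of $\min(a_j,1/q_j)$, and (16) is condition (a).

Condition (b) then holds with $\delta=1/2$ and $c=0$. Indeed, let $U_j$ and $W_j$ count the occurrences of $j$ and $-j$ in the sample. The event $S_n(y+y^+/2,j)>0$ requires $a_j(3U_j/2-W_j)>n$. For each $j$, the probability of this tends to zero. It is at most $3a_jp_j/2$ by Markov's inequality for $U_j$. It is also at most $5p_j/(2q_j)$, by Markov's inequality for $U_j/(U_j+W_j)$, with $0/0=0$. Summing over $j$ and using dominated convergence proves (b).

Finally,

$$T_{k,m}(j)=-1+p_j\min(a_j,k+1)-q_j\min(a_j,m-1),$$

whose supremum over $j$ is $-1$ whenever $m\ge k+2$. By Theorem 3, $\sup_G S_n\to-1$ if (16) holds, and the upper limit is $+\infty$ otherwise.

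## 6. Consistency of $M$-estimators without local dominance

Let $(\Theta,d)$ be a metric space and fix $\theta_0\in\Theta$. We suppose that $y(\cdot,\theta_0)=0$; if $y(\cdot,\theta_0)$ is finite, this can be arranged by subtraction. Let $G_j=\{\theta:d(\theta,\theta_0)\ge1/j\}$, ignoring those sets which are empty.

A sequence $\theta_n$, measurable or not, is a sequence of *approximate maxima* if $\sup_\Theta S_n-S_n(y,\theta_n)\to0$. Every such sequence satisfies

$$\liminf_{n\to\infty}S_n(y,\theta_n)\ge0.\tag{17}$$

**THEOREM 5.** (a) *With probability 1 all sequences satisfying (17) converge to $\theta_0$ if and only if each $G_j$ has an admissible stopping time with $\mathbf EM_\tau<0$. If $y$ is regular on each $G_j$, this holds if and only if, for every $j$, $y$ is sequentially dominated on $G_j$ and $\Lambda(G_j)<0$.*

(b) *Suppose $y$ is sequentially dominated on $\Theta$, and regular on $\Theta$ and on each $G_j$. With probability 1 all sequences of approximate maxima converge to $\theta_0$ if and only if $\Lambda(G_j)<\Lambda(\Theta)$ for every $j$.*

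**PROOF.** If $\limsup_n\sup_{G_j}S_n<0$, every sequence satisfying (17) eventually stays outside $G_j$. If this upper limit is nonnegative, we can satisfy (17) by taking $\theta_n\in G_j$ along a subsequence and $\theta_n=\theta_0$ elsewhere. Part (a) now follows from Corollary 1 and Theorem 3.

In (b), sequential dominance passes from $\Theta$ to $G_j$. By Theorem 3, the suprema over $G_j$ and $\Theta$ converge to $\Lambda(G_j)$ and to $\Lambda(\Theta)\in[0,\infty)$. If the limits differ, approximate maxima eventually stay outside $G_j$. If they agree, there is a sequence of approximate maxima inside $G_j$. □

These conditions cover cases which no nonrandom rescaling can reach. In example (14), take

$$q_j=\tfrac34\,2^{-j},\qquad p_j=\tfrac34\,4^{-j},\qquad a_j=4^j.$$

Let $\Theta=\{0\}\cup G$ have the discrete metric, with $y(\cdot,0)=0$. Condition (16) holds, so $\sup_G S_n\to-1$ and all approximate maxima converge to $0$. The right side of (2), on the other hand, equals $-1/4$. So does the right side of (3) with the two limits interchanged.

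Now let $b$ be any positive function on $G$. If $b$ is bounded, the lower bound in (15) shows that $\sup_G S_r(y/b,j)$ has nonintegrable positive part for every $r$. If $b$ is unbounded, then $\sup_G S_r(y/b,j)\ge0$ for every sample, since $S_r(y/b,j)=-1/b(j)$ for all large $j$. In that case also

$$\sup_{j\in G}\mathbf E\max\bigl(y(X_1,j)/b(j),-m\bigr)\ge\sup_{j\in G}\bigl(-1/b(j)-mq_j\bigr)=0.$$

Thus Huber's condition, Perlman's semidominance by 0, and the conditions of Theorem 4 of Zaman (1991) all fail. The example is discrete and locally dominated, and is normalized in Zaman's sense. It therefore shows that the converse asserted in his Theorem 5 does not hold as stated. Our Theorem 2 gives a valid substitute, in which $b$ is allowed to depend on the data.

We may also adjoin to $G$ a limit point $\infty$, with $y(\cdot,\infty)=-1$. Then $\Theta$ is compact, $y$ is continuous in $\theta$, and local dominance fails at $\infty$. Theorem 5 still gives consistency.

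## 7. Application to location-scale problems

Let $\Theta=\mathbf R\times(0,\infty)$, let $f$ be a density, and put

$$y(x,\theta)=\log\Bigl[\frac1{\theta_2}f\Bigl(\frac{x-\theta_1}{\theta_2}\Bigr)\Bigr].$$

The law $\mathbf P$ on $\mathbf R$ is arbitrary and need not belong to the model. Let $p$ be the mass of its largest atom, with $p=0$ if there is none.

For $G=\Theta$ we always have $M_1=\infty$. If $p>0$, then $M_r=\infty$ with positive probability for every $r$, so the hypotheses of both (1) and (2) fail. The threshold below is familiar from the existence theory for Student likelihoods [Kent and Tyler (1991)]. We show that it governs the validity of (3), without continuity of $f$ or moments of $\mathbf P$.

**THEOREM 6.** *Suppose $f$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and that $f(u)\le C(1+|u|)^{-1-\nu}$ for some $C,\nu>0$.*

(a) *If $p<\nu/(1+\nu)$, then $y$ is sequentially dominated on $\Theta$, and (3) holds almost surely for each nonempty Borel set $G\subseteq\Theta$.*

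(b) *If $p\ge\nu/(1+\nu)$ and also $f(u)\ge C^{-1}(1+|u|)^{-1-\nu}$, then $\limsup_n\sup_\Theta S_n=+\infty$ almost surely.*

**PROOF.** For (a), choose $p<q<\nu/(1+\nu)$. Choose $\eta\in(0,1)$ so that the supremum of the probabilities of closed intervals of length $2\eta$ is less than $q$. By the Glivenko–Cantelli theorem, eventually no such interval contains more than $qn$ observations.

If $\theta_2\ge1$, then $y\le\log C$. If $\theta_2<1$, then $y\le\log C+\log(1/\theta_2)$ everywhere, and

$$y(x,\theta)\le\log C+(1+\nu)\log(1/\eta)-\nu\log(1/\theta_2)\quad\text{when }|x-\theta_1|>\eta.$$

Since $q-\nu(1-q)<0$, we eventually have $\sup_\Theta S_n\le\log C+(1+\nu)\log(1/\eta)$. Corollary 1 gives sequential dominance.

The sets $\{x:y(x,\theta)>t\}$ are intervals. Integrating over $-m<t<k$ bounds the supremum in (9) by $k+m$ times the largest discrepancy between the empirical and true probabilities of an interval. So $y$ is regular, and Theorem 3 gives (3).

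For (b), place $\theta_1$ at an atom of mass $p$, and let $\hat p_n$ be its sample frequency. For a fixed sample, as $\theta_2\to0$,

$$S_n(y,\theta)=\bigl(\hat p_n-\nu(1-\hat p_n)\bigr)\log(1/\theta_2)+O(1).$$

The coefficient of the logarithm is positive for infinitely many $n$. This follows from the strong law if $p>\nu/(1+\nu)$, and from the oscillation of a nondegenerate centered random walk in the case of equality. For each such $n$, $M_n=\infty$. □

## 8. Concluding remarks

The exceptional null set in Theorem 3 depends on $G$. This is unavoidable, although Theorem 1 of Zaman (1991) is stated with a single null set. Let $\mathbf P$ be discrete with infinitely many positive masses $p_j$, let $\Theta$ consist of all nonpositive integrable functions, and let $y(x,\theta)=\theta(x)$. If one sample path served for all singletons $G$, the Banach–Steinhaus theorem would bound the norms of the functionals $S_n$ on $L^1(\mathbf P)$. But these norms are at least $1/(np_{X_n})$, which is almost surely unbounded because $\mathbf E(1/p_{X_1})=\infty$.

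Regularity is needed only for the explicit formula in Theorem 3(c), and it should be checked on the set $G$ in question. In Zaman's Bernoulli example, $X_1$ is a sequence of fair bits, $G=\{1,2,\dots\}$, and $y(x,j)$ is the $j$th bit of $x$. The limit is $1$, while $\Lambda(G)=1/2$. Adjoining a limit point $\infty$ with $y(\cdot,\infty)=1$ makes $\Theta$ compact and $y$ upper semicontinuous, without changing either value. Such conditions on $\Theta$ therefore do not ensure (2) on subsets which are not closed.

Finally, independence cannot be replaced by ergodicity, even for a single function. Let the $U_i$ be i.i.d., nonnegative and of infinite mean, let $X_i=(U_i,U_{i+1})$, and let $y(X_i)=U_i-U_{i+1}$. The observations are stationary and 1-dependent, yet $S_n=(U_1-U_{n+1})/n$ has upper limit $0$ and lower limit $-\infty$.
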